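# How Does Regret Reveal Which Effort Can Be Incentivized?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evaluator who scores people on observable features also influences how they spend their effort. Kleinberg and Raghavan proved that any allocation of effort induced by a monotone scoring rule is induced by a linear one, that this property depends only on which actions are used, and that the linear rule can be found efficiently. We give a short, self-contained proof. Choose feature weights that minimize the agent's total squared regret for following the intended allocation. If no regret remains, the weights yield the linear rule. Otherwise, the regrets themselves form an allocation that does better on every feature.

## 1 Introduction

Any announced standard of assessment tells people where to put their time. A teacher who fixes the weights of exams and homework affects whether students study or look for shortcuts, even though the teacher sees only the resulting scores. It is natural to ask which behaviors can be encouraged in this indirect way, and how elaborate the grading scheme must be.

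Kleinberg and Raghavan [9] answered both questions for an agent who divides a budget of effort among several actions. Their main theorem says that weighted sums of features can induce everything that arbitrary monotone rules can. Its proof combines a linear program measuring how cheaply a set of actions can be replaced, an exchange argument, strong duality, and the Karush–Kuhn–Tucker (KKT) conditions.

**The present work: Minimizing regret.** We prove the whole theorem with two lemmas of a few lines each. The first finds feature weights by minimizing a sum of squares. The second turns those weights into a linear rule for every allocation that uses the same actions. The only analytic facts needed are that a continuous function attains its minimum on a simplex, that no feasible direction has negative derivative at a minimum, and that a concave function lies below its tangents. Linear programming is used only for the running time.

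**Further related work.** The closest argument we know besides the original is that of Harris, Heidari and Wu [5, Theorem 3.4], who extend the sufficiency of linear rules to several rounds. They test whether the target is dominated using a linear program, and extract a rule from its dual variables by complementary slackness. Duality also underlies the characterization of implementable actions by Hermalin and Katz [7]. Dütting, Feldman and Talgam-Cohen [3] survey contract theory and its connection to this model.

Our tools are classical. In matrix terms, our first lemma is Ville's theorem of the alternative (see [11, Section 4]), known in game theory as the fact that an undominated strategy is a best response [10]. We prove it in full, using the squared-regret potential of Brown and von Neumann [1]. Acting in proportion to regret is also the idea behind regret matching [6], and least-squares proofs of theorems of the alternative are known [2]. The equivalence of monotone and linear rules alone could instead be deduced from the concave alternative of Fan, Glicksberg and Hoffman [4], but that would leave the difficulty inside the citation. Our contribution is the short and complete route to the theorem of [9].

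**Organization of the remainder of the paper.** Section 2 sets up the model, states the theorem, and compares the proofs. Section 3 is the entire proof. Section 4, which the proof does not need, recovers the other characterizations used in [9].

## 2 Model and Overview of Results

### 2.1 The Model of Effort Investment

There are $m$ actions, $n$ features, and a budget $B>0$. The agent chooses an *effort profile* $x\ge 0$ with $\sum_j x_j\le B$. Given a nonnegative matrix $\alpha\in\mathbb R^{m\times n}$, the profile produces *inputs* and *features*
$$u(x)=\alpha^\top x,\qquad F_i(x)=f_i(u_i(x)).$$
Each $f_i:[0,\infty)\to\mathbb R$ is differentiable, concave and strictly increasing. These data make up an *effort graph*. Concavity gives
$$f_i(s)-f_i(t)\le f_i'(t)(s-t)\qquad\text{for all } s,t\ge0, \tag{1}$$
and taking $s=t+1$ shows that $f_i'(t)>0$.

All vector inequalities, including strict ones, are meant in every coordinate. A *mechanism* is a function $M:\mathbb R^n\to\mathbb R$. It *incentivizes* $x$ if $M(F(x))\ge M(F(y))$ for every profile $y$. Two classes of mechanisms matter.

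- $M$ is *monotone* if $F'\ge F$ implies $M(F')\ge M(F)$, and each $F$ has a coordinate whose increase strictly increases $M$.
- $M$ is *linear* if $M(F)=\beta^\top F$ for some $\beta\ge0$ with $\beta\neq0$.

Linear mechanisms are monotone. Moreover, every monotone mechanism satisfies
$$F'>F\ \Longrightarrow\ M(F')>M(F), \tag{2}$$
as one sees by raising the distinguished coordinate of $F$ first and then the others.

**A normalization.** We count unspent budget as effort on an idle action, whose row of $\alpha$ is zero and which we include among the $m$ actions. We also replace $x$ by $x/B$ and $\alpha$ by $B\alpha$. No feature value changes, and the profiles now form the simplex
$$\Delta_m=\{x\in\mathbb R^m: x\ge0,\ \mathbf 1^\top x=1\}.$$
The *support* of $x$ is $\mathcal S(x)=\{j:x_j>0\}$.

### 2.2 The classroom example

In the running example of [9], a student can cheat on a test, study, or copy homework. Suppose a unit of each contributes $(3,0)$, $(a,a)$ and $(0,3)$, respectively, to the test and homework inputs. The teacher wants the student only to study.

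Give both inputs weight $1/2$. Each shortcut then has an advantage of $3/2-a$ over studying. If $a=2$, this is negative, and a student who studies has nothing to regret. If $a=1$, the regrets for the three actions are $(1/2,0,1/2)$. Read as an effort profile, this vector produces inputs $(3/2,3/2)$, whereas studying produces $(1,1)$. So no monotone grading scheme makes studying optimal.

We will see that with the right weights, one of these two outcomes always occurs.

### 2.3 Stating the main result

**Theorem 1** (Kleinberg and Raghavan [9, Theorem 3])**.** *Fix an effort graph and a profile $x^*$. These three statements are equivalent.*

1. *Some linear mechanism incentivizes $x^*$.*
2. *Some monotone mechanism incentivizes $x^*$.*
3. *Every profile $x$ with $\mathcal S(x)\subseteq\mathcal S(x^*)$ is incentivized by some linear mechanism.*

*In polynomial time, one can decide whether they hold and, if they do, compute a linear mechanism that incentivizes $x^*$.*

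We call such an $x^*$ *incentivizable*. If $x^*$ spends the whole budget, its support omits the idle action, so statement 3 concerns profiles that also spend the whole budget. This is the intended meaning in [9], whose proof assumes a fully spent budget. It is also necessary: with one action feeding one feature, full effort is incentivizable and half effort is not. Our formulation covers targets with unspent budget as well.

For the algorithm, $\alpha$, $B$ and $x^*$ are rational. Producing the mechanism also uses the $n$ numbers $f_i'(u_i(x^*))$, as it does in [9].

### 2.4 Comparison with Earlier Proofs

The table compares our argument with the general case of the original proof, using the lemma numbers of the arXiv version.

| Task | In [9] | Here |
|---|---|---|
| Rule out all monotone mechanisms | A substitutability program and an exchange argument (Lemma 8) | Implication (2) |
| Find weights | Three further linear programs and strong duality (Lemma 9) | One derivative of a sum of squares |
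| Verify that the agent complies | The KKT conditions (Lemma 12) | Inequality (1) |
| Handle other profiles on the support | Built into the program, which ranges over all mixtures on the support | Nonpositive terms that sum to zero all vanish |

The argument of [5] likewise rests on duality and optimality conditions. Ours needs no duality, separation, minimax or multiplier theorem. One feature of [9] is retained: our system (4) below is their polytope $\mathcal L(x^*)$, after rescaling each coordinate by $f_i'$ and normalizing.

## 3 Incentivizing an Effort Profile

Fix $x^*$ and define the $m\times n$ matrix
$$D_{ji}=\alpha_{ji}-u_i(x^*).$$
This entry is the change in input $i$ when the agent abandons $x^*$ and puts everything into action $j$. Since profiles sum to one,
$$D^\top y=u(y)-u(x^*)\qquad\text{for all }y\in\Delta_m. \tag{3}$$

If the inputs are valued at weights $w$, then $[Dw]_j$ is the gain from switching to action $j$. Its positive part is the agent's *regret* for $j$. We look for weights with no regret:
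$$w\in\Delta_n,\qquad Dw\le0. \tag{4}$$
Say that a profile $y$ *dominates* $x^*$ if $u(y)>u(x^*)$. We first show that nothing else can prevent such weights from existing.

**Lemma 2.** *If no profile dominates $x^*$, then (4) has a solution.*

*Proof.* Let $w$ minimize the continuous function
$$\Phi(w)=\sum_j\max\{[Dw]_j,0\}^2$$
over $\Delta_n$, and let $r_j=\max\{[Dw]_j,0\}$. The function $t\mapsto\max\{t,0\}^2$ has derivative $2\max\{t,0\}$ everywhere, so $\nabla\Phi(w)=2D^\top r$. Moving from $w$ toward a vertex $e_i$ cannot decrease $\Phi$, so $r^\top D(e_i-w)\ge0$. That is,
$$[D^\top r]_i\ \ge\ r^\top Dw\ =\ \sum_j r_j^2\qquad\text{for every } i.$$
If $r\ne0$, the profile $y=r/\sum_j r_j$ has $D^\top y>0$, and so it dominates $x^*$ by (3). Hence $r=0$, which says that $Dw\le0$. ∎

Next we show that a single solution of (4) serves every profile on the support of $x^*$.

**Lemma 3.** *Let $w$ solve (4), and let $x$ be a profile with $\mathcal S(x)\subseteq\mathcal S(x^*)$. Then*
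$$\beta_i=\frac{w_i}{f_i'(u_i(x))} \tag{5}$$
*defines a linear mechanism that incentivizes $x$.*

*Proof.* The denominators are positive, so $\beta\ge0$ and $\beta\ne0$. Taking $y=x^*$ in (3) gives $\sum_j x_j^*[Dw]_j=0$. No term is positive, so $[Dw]_j=0$ for all $j\in\mathcal S(x^*)$, and therefore $x^\top Dw=0$. For any profile $y$, (1) and (3) now give
$$\beta^\top F(y)-\beta^\top F(x)\ \le\ w^\top\big(u(y)-u(x)\big)\ =\ y^\top Dw-x^\top Dw\ \le\ 0.\qquad∎$$

*Proof of Theorem 1.* Suppose a monotone mechanism incentivizes $x^*$. A profile $y$ dominating $x^*$ would have $F(y)>F(x^*)$, and so a strictly higher score by (2). Thus no profile dominates $x^*$. Lemma 2 provides a solution of (4), and Lemma 3 then gives statement 3. Statement 3 implies statement 1 by taking $x=x^*$. Statement 1 implies statement 2 because linear mechanisms are monotone.

This cycle shows that the three statements are also equivalent to the feasibility of (4). A rational system of linear inequalities can be solved, or found infeasible, in time polynomial in its bit length [8]. The algorithm does this for (4) and, if there is a solution, outputs (5) with $x=x^*$. ∎

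## 4 The Structure of Obstacles and Mechanisms

The original proof produces some further information along the way. Each piece follows quickly from Section 3.

**A succinct obstacle.** The cycle above shows that $x^*$ fails to be incentivizable exactly when some profile dominates it. Such a profile can be found in polynomial time by solving $r\ge0$, $D^\top r\ge\mathbf 1$ and normalizing $r$. By Theorem 1, it rules out every profile whose support contains $\mathcal S(x^*)$.

**The substitutability criterion.** For $S=\mathcal S(x^*)$, the quantity studied in [9] can be written as
$$\kappa_S=\min\{\mathbf 1^\top y:\ y\ge0,\ z\in\Delta_m,\ \mathcal S(z)\subseteq S,\ \alpha^\top y\ge\alpha^\top z\}.$$
Taking $y=z$ shows that $\kappa_S\le1$. Assume that no column of $\alpha$ is zero, since otherwise rewarding that constant feature incentivizes every profile. Then $x^*$ is incentivizable if and only if $\kappa_S=1$.

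Indeed, if $y$ dominates $x^*$, then $((1-\varepsilon)y,x^*)$ is feasible for small $\varepsilon>0$, so $\kappa_S<1$. If instead $w$ solves (4), then $v=\max_j[\alpha w]_j$ is positive, and the proof of Lemma 3 shows that every $j\in S$ attains it. Every feasible pair then satisfies $v\,\mathbf 1^\top y\ge y^\top\alpha w\ge z^\top\alpha w=v$, so $\kappa_S=1$.

**All linear mechanisms.** Up to scale, every linear mechanism $\beta$ that incentivizes $x^*$ comes from (4) and (5). To see this, set $w_i=\beta_if_i'(u_i(x^*))$. Then $[Dw]_j$ is the derivative of the agent's score at $x^*$ in the feasible direction $e_j-x^*$, so it is at most zero.

**The role of the solver.** System (4) has no special structure that a simpler algorithm could exploit. Given any matrix $C$, append a zero row, and add one constant to all entries to obtain a nonnegative $\alpha$. If $x^*$ puts all effort on the appended row, then $D$ is $C$ together with a zero row. Deciding incentivizability therefore includes deciding whether an arbitrary zero-sum game has value at most zero.

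## 5 Conclusion

One minimization explains both sides of the Kleinberg–Raghavan theorem. At the weights with least squared regret, either the regrets vanish and the weights rescale to a linear mechanism, or the regrets describe a deviation that every monotone mechanism strictly prefers. The conversion functions affect only the rescaling, which is why they influence the choice of mechanism but not its existence.
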